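# On the Gap between the Barrier and the Primal-Dual Newton Interior-Point Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual interior-point method and Newton's method for the logarithmic barrier function linearize equivalent equations, yet they generate different iterates. We show that the difference can govern the iteration count. For each fixed centering parameter $\sigma\in(0,1/5]$ we construct linear programs, with two variables and $p$ inequalities (many of them repeated), on which the standard long-step primal-dual algorithm reaches relative error $\epsilon$ in $O(\log(1/\epsilon))$ iterations from a central point, uniformly in $p$. From the same point, the barrier Newton method needs $\Omega(\sqrt p)$ iterations to reach relative error $1/3$, for every choice of barrier parameters and of steplengths not exceeding one. The order $\sqrt p$ is best possible. For a family of twice continuously differentiable convex programs with two variables and a fixed number of constraints, the corresponding lower bound is exponential in the length of the data. We also prove a gap of order $\sqrt p$ in the opposite direction, for primal-dual methods that use a common steplength and keep every complementarity product at least half of the average.

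**Keywords:** Interior-point methods, primal-dual methods, logarithmic barrier function, damped Newton's method, iteration lower bounds.

## 1 Introduction

Primal-dual methods, introduced for linear programming by Kojima, Mizuno, and Yoshise (Ref. 1), have largely displaced the barrier method of Fiacco and McCormick (Ref. 2). In extending them to nonlinear programming, El-Bakry, Tapia, Tsuchiya, and Zhang (Ref. 3) argued that their strength comes from the perturbed Karush-Kuhn-Tucker (KKT) conditions and should not be credited to the barrier function. Proposition 2.3 of that paper shows that the two Newton steps differ except in a trivial case. It leaves open whether a sufficiently good choice of barrier parameters and damping factors could always make up the difference.

The comparisons known to us are local. M. Wright (Ref. 4) explained why the first barrier Newton step after a reduction of the parameter tends to be infeasible. Villalobos, Tapia, and Zhang (Ref. 5) compared the regions of fast convergence of the two formulations. On the other side, S. Wright and Jarre (Ref. 6) showed that a line search largely repairs the first step when the objective is linear, and Gao, Liu, Ye, and Udell (Ref. 7) found computational advantages of the primal method near a solution. Worst-case upper bounds do not separate the formulations. On any linear program with $p$ inequalities, full barrier Newton steps reduce the duality gap of a central point by a factor $\epsilon$ in $O(\sqrt p\log(1/\epsilon))$ iterations; see Roos and Vial (Ref. 8).

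Lower bounds have been obtained for particular algorithms and for methods that follow the central path. We mention Powell (Ref. 9), Todd and Ye (Ref. 10), Deza, Nematollahi, and Terlaky (Ref. 11), Allamigeon, Benchimol, Gaubert, and Joswig (Ref. 12), and Zong, Lee, and Yue (Ref. 13). We know of no earlier example on which a standard primal-dual algorithm is faster, by a power of $p$, than every damped barrier Newton method.

The purpose of this paper is to give such examples, with the largest possible gap for linear programming. The barrier method may choose its parameters with full knowledge of the problem. It need not decrease a merit function or stay near the central path. We require only strictly feasible iterates and steplengths at most one. Its competitor is the global algorithm of Ref. 3 with a fixed centering parameter $\sigma\le1/5$, started at the same central point. The examples depend on $\sigma$.

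Three ingredients are borrowed. Many-sided polygons appear in Ref. 9, and redundant constraints are used to move the central path in Ref. 11. The inequality behind Proposition 3.1 is the one that makes Newton's method monotone for convex equations; see Ortega and Rheinboldt (Ref. 14). The new point is that this inequality can prevent all damped barrier steps from crossing the central path, while a primal-dual step crosses it.

Section 2 states the two methods and Section 3 develops the tools for the lower bounds. The problems are constructed in Section 4, and the primal-dual iterates are analyzed in Section 5. Section 6 contains the main results, Theorems 6.1 and 6.2. Section 7 gives the separation in the opposite direction, and Section 8 contains concluding remarks.

## 2 The Two Newton Formulations

Consider the problem

$$\textit{minimize}\ \ f(x)=c^Tx\qquad\textit{subject to}\ \ g_j(x)\ge0\ \text{ for all } j,\tag{1}$$

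with $p$ concave, twice continuously differentiable constraint functions. Let $b(x)=-\sum_j\log g_j(x)$. In all our examples $\nabla^2b$ is positive definite. The central point $x(\mu)$ minimizes $f+\mu b$. The central triple at $\mu$ consists of $x(\mu)$, $s=g(x(\mu))$, and the multipliers $z_j=\mu/s_j$. Given a starting point $x^0$ and the optimal value $f^*$, the relative error is

$$E(x)=\frac{f(x)-f^*}{f(x^0)-f^*}.$$

By a **barrier step** we mean a step between strictly feasible points of the form

$$x^+=x-\nabla^2b(x)^{-1}\bigl(\alpha\nabla b(x)+\beta c\bigr),\qquad\alpha\le1,\quad\beta\in\mathbf R.\tag{2}$$

A damped Newton step for $f+\mu b$ has $\alpha\in(0,1]$ and $\beta=\alpha/\mu$. An affine-scaling step of any feasible length has $\alpha=0$. The numbers $\alpha$ and $\beta$ may change arbitrarily from step to step.

The primal-dual method applies Newton's method to the perturbed KKT conditions

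$$c-\nabla g(x)z=0,\qquad g(x)-s=0,\qquad s_jz_j=\mu\ \text{ for all } j.\tag{3}$$

Write $w_j=s_jz_j$ and $\bar\mu=s^Tz/p$. We use the centrality condition

$$w_j\ge\bar\mu/2\quad\text{for all } j.\tag{4}$$

---

**Algorithm 1 (Long-Step Primal-Dual Algorithm)**

*Fix $\sigma\in(0,1/5]$ and a central triple $(x^0,s^0,z^0)$. For $k=0,1,2,\dots$, do*

**(1)** *Compute the Newton direction for (3) with $\mu=\sigma\bar\mu_k$.*

**(2)** *Let $\alpha_k$ be the largest steplength in $(0,1]$ such that (4) holds along the whole step.*

**(3)** *Update $x$, $s$, and $z$ with steplength $\alpha_k$.*

---

For a Newton direction put $u_j=\Delta s_j/s_j$ and $v_j=\Delta z_j/z_j$. A hat denotes the result of a full step, as in $\hat x=x+\Delta x$. We write $w_j(\alpha)$ and $\bar\mu(\alpha)$ for the values at steplength $\alpha\in[0,1]$.

**Proposition 2.1** *Let the constraints be affine. Suppose that $(s,z)>0$, that the first two equations of (3) and condition (4) hold, and that $0\le\mu\le\bar\mu$. Then those two equations hold along the Newton direction, and*

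$$\hat z_j=\frac{\mu-w_ju_j}{s_j},\qquad w_j(1)=(\mu-w_ju_j)(1+u_j),\tag{5}$$

$$\bar\mu(\alpha)=(1-\alpha)\bar\mu+\alpha\mu,\qquad w_j(\alpha)\le\max(w_j,\,9\mu/8).\tag{6}$$

*If $\mu=\sigma\bar\mu$ with $0<\sigma\le1/5$, then in addition:*

1. $w_j(\alpha)\le(1-0.3\alpha)^2w_j$ *and* $\sum_jw_ju_j^2\le p\bar\mu$.
2. *If $w_j(1)\ge\mu/2$ for all $j$, Algorithm 1 takes the full step.*
3. *If $|u_j|\le U$ for all $j$, where $U\ge1$, its steplength is at least $\sigma/(2U^2)$.*

**Proof:** Newton's method preserves the linear equations, and they imply $\sum_jw_ju_jv_j=\Delta s^T\Delta z=0$. Linearized complementarity reads $u_j+v_j=\mu/w_j-1$. This gives (5) and

$$w_j(\alpha)=(1-\alpha)w_j+\alpha\mu+\alpha^2w_ju_jv_j\le w_j\Bigl(1+\frac\alpha2\Bigl(\frac\mu{w_j}-1\Bigr)\Bigr)^2.\tag{7}$$

Summing the equality gives the formula for $\bar\mu(\alpha)$. The right side of (7) is at most $w_j$ when $w_j\ge\mu$. When $\mu/2\le w_j<\mu$ it is at most $(w_j+\mu)^2/(4w_j)\le9\mu/8$. This proves (6).

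Now let $\mu=\sigma\bar\mu$, so that $\mu/w_j\le2/5$. The first inequality of statement 1 follows from (7). The second follows from

$$\sum_jw_j(u_j^2+v_j^2)=\sum_jw_j(u_j+v_j)^2\le\sum_jw_j.$$

In statement 2 we have $w_ju_jv_j\ge-\mu/2$, so (7) gives $w_j(\alpha)\ge\bar\mu(\alpha)/2$ on $[0,1]$. In statement 3 we have $|u_jv_j|\le2U^2$. Hence, for $\alpha\le\sigma/(2U^2)$,

$$w_j(\alpha)\ge(1-\alpha-\alpha\sigma)\bar\mu/2+\alpha\sigma\bar\mu=\bar\mu(\alpha)/2.\qquad\square$$

**Remark** In this setting Algorithm 1 is Algorithm 2 of Ref. 3 with $\sigma_k=\sigma$ and $\gamma_k=1/2$. The safeguard there on the feasibility residuals has no role, since these residuals vanish. The merit function is $\phi=\sum_jw_j^2$, and statement 1 gives $\phi(\alpha)\le(1-3\alpha/4)\phi(0)$. Since $\phi'(0)\ge-2\phi(0)$, no backtracking occurs when the Armijo constant is at most $3/8$.

## 3 Confinement of the Barrier Iterates

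Let $d$ satisfy $c^Td=0$, and define $\Pi(x)=d^T\nabla b(x)$. This function vanishes on the central path. In the plane its sign tells on which side of the path $x$ lies.

**Proposition 3.1** *Suppose that $\Pi$ is convex on a convex set $\mathcal C$ of strictly feasible points. If a barrier step starts at $x\in\mathcal C$ with $\Pi(x)\ge0$, then $\Pi\ge0$ on the part of the step that lies in $\mathcal C$.*

**Proof:** Let $\Delta=x^+-x$. By (2),

$$\nabla\Pi(x)^T\Delta=d^T\nabla^2b(x)\Delta=-\alpha\Pi(x).$$

If $t\in[0,1]$ and $x+t\Delta\in\mathcal C$, convexity gives $\Pi(x+t\Delta)\ge(1-t\alpha)\Pi(x)\ge0$. □

The barrier parameter has dropped out of this argument. The iterates may therefore be trapped between the central path and the boundary, whatever parameters are used. The next lemma counts the steps needed when that region is thin and curved.

Let $D:\mathbf R^2\to\mathbf R$ be an affine function minus $\kappa x_2^2$, where $\kappa>0$. Divide a closed interval $I$ into $K$ parts of length $\delta=|I|/K$, with endpoints $t_0,\dots,t_K$. The functions

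$$D_j(x)=D(x)+\kappa(x_2-t_j)^2,\qquad j=0,\dots,K,\tag{8}$$

are affine. Their zero sets are tangent to the parabola $D=0$.

**Lemma 3.1** *Consider a polygonal path with $k$ segments on which $x_2$ takes every value in $I$. Let $\Gamma$ be the set of its points with $x_2\in I$.*

1. *If the values of $D$ on $\Gamma$ lie in an interval of length $\omega$, then $k\ge\frac12|I|\sqrt{\kappa/\omega}$.*
2. *If on $\Gamma$ all $D_j$ are positive and $\sum_j1/D_j\ge5/(\kappa\delta^2)$, then $k\ge K/\sqrt5$.*

**Proof:** Consider a segment in $\Gamma$ along which $x_2$ changes by $r$. The value of $D$ at its midpoint exceeds the average of the endpoint values by $\kappa r^2/4$. Hence $|r|\le2\sqrt{\omega/\kappa}$, which proves statement 1.

In statement 2, positivity of $D_j$ for the nearest $t_j$ gives $D>-\kappa\delta^2/4$. If $D\ge\kappa\delta^2$ at some point of $\Gamma$, then at that point

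$$\sum_j\frac1{D_j}\le\frac2{\kappa\delta^2}\sum_{i\ge0}\frac1{1+i^2}<\frac5{\kappa\delta^2},$$

contrary to assumption. So statement 1 applies with $\omega=5\kappa\delta^2/4$. □

## 4 Construction of the Problems

Fix $\sigma\in(0,1/5]$. We first build a small linear program, called the frame. In suitable coordinates $(\xi,\eta)$, the relevant part of its central path is close to the hyperbola $\xi\eta=1$. Barrier steps stay on one side of this path, whereas the second primal-dual step crosses it and returns. We then add a curved wall that cuts off an arc of the path and leaves the primal-dual step intact.

The first three primal-dual iterates will be close to the points $P_k=(\xi_k,\eta_k)$ given by

$$\begin{aligned}
\xi_0&=1+\sigma,&\eta_0&=1/(1+\sigma),\\
\xi_1&=1+2\sigma-\sigma^2,&\eta_1&=(1+\sigma^2)/(1+\sigma)^2,\\
\xi_2&=2+\sigma(1-\sigma)(2-\sigma),\qquad&\eta_2&=(\sigma+(1-\sigma)\eta_1)/2.
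\end{aligned}$$

They satisfy $1/3<\eta_2<1/2<\eta_1<\eta_0<1$. The wall will be close to the line $\xi=L(\eta)$, where

$$L(\eta)=\xi_1-\lambda(\eta-\eta_1)-\sigma^2/2,\qquad\lambda=2(1+\sigma)(1+\sigma-\sigma^2).$$

**Lemma 4.1** *The following statements hold.*

1. $\xi_1-L(\eta_1)=\xi_2-L(\eta_2)=\sigma^2/2$, *and* $\sigma^2/2<\xi_0-L(\eta_0)<\sigma$.
2. $L(0)<3.84$.
3. *There are $\rho>0$ and an interval $I=[\eta_-,\eta_+]\subset(\eta_2,\eta_1)$ of positive length such that $L(\eta)\ge1/\eta+\rho$ on $I$.*

**Proof:** Direct calculation gives

$$\xi_2-\xi_1=(1-\sigma)(1+\sigma-\sigma^2),\qquad\eta_1-\eta_2=\frac{1-\sigma}{2(1+\sigma)},$$

whose ratio is $\lambda$, and

$$\xi_0-L(\eta_0)=\frac{\sigma^2}2+\sigma(1-\sigma)\frac{1+\sigma-2\sigma^2}{1+\sigma}.$$

This proves statement 1. Statement 2 follows from $L(0)<\xi_2+\lambda\eta_2$, since $\xi_2\le2.4$, $\lambda\le2.88$, and $\eta_2<1/2$.

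At $\eta_*=(\eta_1+\eta_2)/2$ we have

$$\eta_*=\frac{3+5\sigma^2}{4(1+\sigma)^2},\qquad L(\eta_*)=\frac{3+4\sigma-5\sigma^2+\sigma^3}2.$$

Therefore

$$8(1+\sigma)^2\bigl(\eta_*L(\eta_*)-1\bigr)=1-4\sigma-8\sigma^2+23\sigma^3-25\sigma^4+5\sigma^5.$$

On $[0,1/5]$ the derivative of this polynomial is at most $-4+69/25+1/25<0$, and its value at $1/5$ is $16/625$. Hence $L(\eta_*)>1/\eta_*$, and statement 3 follows by continuity. □

Let $m$ be a large integer, and put $\kappa=1/m$ and $h=14/9$. For $x\in\mathbf R^2$ write $\xi=x_1/\kappa$ and $\eta=x_2$. The **frame** consists of the constraints

$$\begin{gathered}
g_0=x_2+h\kappa x_1\ge0,\qquad g_1=m-x_2\ge0\ \ (m\text{ copies}),\\
g_2=1+x_1\ge0,\qquad g_3=\tfrac32-x_1\ge0,\qquad g_4=3-x_1\ge0.
\end{gathered}$$

The **wall** is described by

$$D(x)=\xi-\psi(\eta),\qquad\psi(\eta)=L(\eta)+\kappa\eta^2.$$

Since $\lambda>1$, we have

$$\psi(\eta)\le L(0)<3.84\quad\text{for }0\le\eta\le m.\tag{9}$$

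**Problem LP($N$).** Minimize $Nx_2$ subject to $N$ copies of the frame and the wall constraints $D_j(x)\ge0$ of (8), where $I$ is the interval of Lemma 4.1 and

$$K=\Bigl\lfloor|I|\sqrt{\kappa^3\rho N/5}\Bigr\rfloor.\tag{10}$$

**Problem NLP($M$).** Minimize $x_2$ subject to one copy of the frame and the single wall constraint

$$1-\theta(x)^3\ge0,\qquad\theta(x)=\max(0,\,1-MD(x)),\tag{11}$$

where $M>4/\sigma^2$. For this problem we set $N=1$.

The function in (11) is concave and has a locally Lipschitz Hessian. It is positive exactly where $D>0$. For large $m$, both problems have the unique solution $x^*=(3/2,\,-3h\kappa/2)$. In NLP($M$) only $g_0$ and $g_3$ are binding there. Their gradients are independent and their multipliers, $1$ and $h\kappa$, are positive. Thus NLP($M$) satisfies the standard Newton assumptions A4.1–A4.5 of Ref. 3.

In Sections 4–6 the parameters are chosen in the following order. First $m$ is taken large, depending only on $\sigma$. Then, for LP($N$), we take $N\ge N_0(m,\sigma)$. In particular $p\le(m+5)N$ in both problems. The symbol $o(1)$ denotes a quantity that tends to zero as $m\to\infty$, uniformly in these $N$, in $M$, in the constraint index, and in the iteration number.

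The barrier of the last three frame constraints is $G(x_1)$, where

$$G(t)=-\log(1+t)-\log(\tfrac32-t)-\log(3-t).$$

**Lemma 4.2** *We have $G'(0)=0$ and $G''(0)=h$. The function $-G'$ is convex on $(-1,1/10]$, and $0\le G'(t)\le\frac54tG''(t)$ on $[0,3/2)$.*

**Proof:** The values at zero are immediate. The function

$$-\tfrac12G'''(t)=(1+t)^{-3}-(\tfrac32-t)^{-3}-(3-t)^{-3}$$

is decreasing and is positive at $1/10$, which gives the convexity. For $0<t<3/2$,

$$\frac{G'(t)}t=\frac1{1+t}+\frac1{\frac32(\frac32-t)}+\frac1{3(3-t)}\le G''(t)+\frac t{(1+t)^2}\le G''(t)+\frac14.$$

Finally, $G''(t)\ge(1+t)^{-2}+(\frac32-t)^{-2}\ge32/25>1$. □

Both methods start on the central path at $\mu=1/\sigma$. We write $x^0=x(1/\sigma)$.

**Lemma 4.3** *In the coordinates $(\xi,\eta)$, we have $x^0=P_0+o(1)$.*

**Proof:** Take a small fixed ball about $P_0$ on which $\eta$ and $\xi-L(\eta)$ are bounded below by a positive constant, and on which $D>\sigma^2/4$ for large $m$. There the constraint function in (11) is constant. The walls of LP($N$) contribute $O(K/N)$ to $b/N$ and to its first two derivatives, so they are negligible for $N\ge N_0$.

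Apart from these terms, the equations of the central point are

$$\sigma+\frac m{m-\eta}-\frac1{g_0}=0,\qquad\frac{G'(\kappa\xi)}{h\kappa}-\frac1{g_0}=0.$$

They converge in $C^1$ to $\sigma+1-1/\eta=0$ and $\xi-1/\eta=0$. The limiting system has the nonsingular solution $P_0$. The inverse function theorem gives a solution at $P_0+o(1)$, and by strict convexity it is the central point. □

## 5 Behavior of the Primal-Dual Iterates

We shall show that Algorithm 1 never leaves the convex set

$$\Omega=\{x:\ x_1\ge0,\ \ g_0(x)\le1,\ \ D(x)\ge\sigma^2/4\}.$$

In a neighborhood of $\Omega$ the constraint (11) coincides with the affine constraint $1\ge0$. Hence Proposition 2.1 applies to both problems as long as the iterates remain in $\Omega$. In particular no product $w_j$ increases, so all products are at most $1/\sigma$. By symmetry, copies of a constraint have equal slacks and equal multipliers. The subscripts $0,\dots,4$ on $s$, $z$, $u$, and $w$ refer to the frame.

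**Lemma 5.1** *Suppose that the iterates up to and including $x$ lie in $\Omega$. Then $|u_j|\le U$ for all constraints, where $U\ge1$ depends only on $m$ and $\sigma$. Moreover, $g_0(\hat x)=\hat\eta+o(1)$ and*

$$\hat z_0=1+\mu+o(1),\qquad\hat\eta=\frac{\mu+(w_1-\mu)\eta}{1+w_1}+o(1),\tag{12}$$

$$\nu G''(x_1)\Delta x_1=h\kappa\bigl(1+\mu+o(1)\bigr)-\mu G'(x_1),\tag{13}$$

*where $\nu$ is a weighted average of $w_2$, $w_3$, and $w_4$.*

**Proof:** Each frame constraint occurs at least $N$ times. By (4) and statement 1 of Proposition 2.1, it satisfies $u_j^2\le2p/N\le2(m+5)$. Since $s_0\le1$ and $s_2\le5/2$, it follows that $\|\Delta x\|=O(\sqrt m)$. Consequently $u_1=o(1)$, and $g_0$ differs from $\eta$ by $o(1)$ at both $x$ and $\hat x$.

The wall slacks are at least $\sigma^2/4$, so the remaining $u_j$ are bounded in terms of $m$ and $\sigma$. By (5), so are the wall multipliers $z_j$ and $\hat z_j$.

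Divide the equations $\nabla g\,z=c$ and $\nabla g\,\hat z=c$ by $N$. The wall terms vanish for NLP($M$). For LP($N$) they are at most $\kappa^2$ in norm once $N_0$ is large, because $K=O(\sqrt N)$. The second components give

$$z_0=1+mz_1+o(1)=1+w_1+o(1),\qquad\hat z_0=1+m\hat z_1+o(1)=1+\mu+o(1).$$

Substitution in the complementarity equation $z_0\hat s_0=\mu-s_0(\hat z_0-z_0)$ completes the proof of (12).

The first component gives $h\kappa\hat z_0+\hat z_2-\hat z_3-\hat z_4=O(\kappa^2)$. By (5),

$$\hat z_2-\hat z_3-\hat z_4=-\mu G'(x_1)-\Delta x_1\sum_{j=2}^4\frac{w_j}{s_j^2}.$$

Since $G''(x_1)=\sum_{j=2}^4s_j^{-2}$, this is (13). □

**Lemma 5.2** *The first two steps of Algorithm 1 are full steps. For $k=0,1,2$ we have $x^k=P_k+o(1)$ in the coordinates $(\xi,\eta)$, and $x^k\in\Omega$. At $x^2$ the products $w_1,\dots,w_4$ equal $\sigma+o(1)$.*

**Proof:** By Lemma 4.1, any point $P_k+o(1)$ lies in $\Omega$. When $\xi$ is bounded and $\nu$ is bounded away from zero, (13) becomes

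$$\hat\xi=\xi+\frac{1+\mu-\mu\xi}\nu+o(1).\tag{14}$$

In the first iteration all products equal $1/\sigma$ and $\mu=1$. Lemma 4.3, (12), and (14) give $\hat x=P_1+o(1)$. Thus $w_0(1)=2\eta_1+o(1)>1/2$. For $j=1,\dots,4$ we have $u_j=o(1)$, so $w_j(1)=1+o(1)$. The product for (11) equals $1$.

For a wall of LP($N$) we have $1+u_j=r+o(1)$, where

$$r=\frac{\xi_1-L(\eta_1)}{\xi_0-L(\eta_0)}\in(\sigma/2,\,1).$$

By (5), its new product is $r\bigl(1+(1-r)/\sigma\bigr)+o(1)$. This function of $r$ is concave, with values $1/2+\sigma/4$ and $1$ at the ends of the interval. So all the new products exceed $\mu/2$, and the full step is taken.

In the second iteration $\mu=\sigma$, while $w_1$ and $\nu$ equal $1+o(1)$. Now (12) and (14) give $\hat x=P_2+o(1)$. Hence $w_0(1)=(1+\sigma)\eta_2+o(1)>\sigma$. Every other constraint has $u_j=o(1)$. For the linear walls this holds because $\xi-L(\eta)$ has the same value at $P_1$ and $P_2$. All these constraints have new product $\sigma+o(1)$, and the full step is taken again. □

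**Proposition 5.1** *All iterates of Algorithm 1 lie in $\Omega$. There is a constant $C_1$, depending only on $\sigma$, such that $E(x^k)\le\epsilon$ whenever $0<\epsilon\le1/2$ and $k\ge C_1\log(1/\epsilon)$.*

**Proof:** Suppose that $x^0,\dots,x^k\in\Omega$ with $k\ge2$, and write $x=x^k$. Since $\Omega$ is convex, it suffices to show that $\hat x\in\Omega$.

The products do not increase, so Lemma 5.2 gives $w_1,\nu\le\sigma+o(1)$. By (4), $\mu\le\frac25\min(w_1,\nu)$. Also $-o(1)\le\eta\le1$. It follows from (12) that

$$-o(1)\le\hat\eta\le1/5+o(1),$$

and therefore $g_0(\hat x)\le1$. From (13) and Lemma 4.2,

$$\hat\xi\ge\frac\xi2+\frac{h\,(1-o(1))}{\nu G''(x_1)}.$$

Both terms are nonnegative. If $\xi\ge8$, the first is at least $4$. If $0\le\xi<8$, then $G''(x_1)=h+o(1)$ and the second is at least $5-o(1)$. In either case $\hat\xi\ge4$. By (9), $D(\hat x)\ge0.16-o(1)>\sigma^2/4$. Thus $\hat x\in\Omega$.

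We now fix $m$. Lemma 5.1 and statement 3 of Proposition 2.1 show that every iteration multiplies $\bar\mu$ by at most $1-\sigma(1-\sigma)/(2U^2)$. Weak duality gives $f(x^k)-f^*\le p\bar\mu_k$, while $f(x^0)-f^*\ge N/2$. Hence $E(x^k)\le2(m+5)\bar\mu_k$, and the bound follows. □

## 6 Separation Theory

We apply Proposition 3.1 with $d=(-1,0)^T$. Then $\Pi=N\pi+\Pi_{\rm wall}$, where

$$\pi(x)=-G'(x_1)+\frac{h\kappa}{g_0(x)},$$

and

$$\Pi_{\rm wall}=\frac1\kappa\sum_{j=0}^K\frac1{D_j}\ \text{ for LP}(N),\qquad\Pi_{\rm wall}=\frac{3M\theta^2}{\kappa(1-\theta^3)}\ \text{ for NLP}(M).$$

**Lemma 6.1** *Consider any sequence of barrier steps from $x^0$. Join its iterates by segments, and stop the resulting path when it first reaches $\eta=\eta_-$. At every point of this path with $\eta\in I$,*

$$\Pi_{\rm wall}\ge\kappa\rho N.\tag{15}$$

**Proof:** Let $\mathcal C$ be the set of strictly feasible points with $x_1\le1/10$. By Lemma 4.2, $-G'$ is convex on $\mathcal C$. So is the reciprocal of any positive affine function. The function $\theta$ is convex, and $t^2/(1-t^3)$ is convex and nondecreasing on $[0,1)$. Hence $\Pi$ is convex on $\mathcal C$ in both problems.

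We have $x^0\in\mathcal C$ and $\Pi(x^0)=0$. By Proposition 3.1, $\Pi\ge0$ on the path up to and including the first point, if any, with $x_1=1/10$.

Suppose that there is such a point. There $\xi=m/10$ and $1/3<\eta<m$, so $D\ge1$ by (9). Thus $\Pi_{\rm wall}$ is zero for NLP($M$) and at most $m(K+1)$ for LP($N$). It follows that $\Pi/N\le-G'(1/10)+o(1)<0$, a contradiction. So $\Pi\ge0$ on the whole path.

Now let $\eta\in I$. Feasibility gives $D>0$ for NLP($M$), and $D>-\kappa\delta^2/4\ge-\kappa\eta^2$ for LP($N$). In both cases $\xi\ge L(\eta)\ge1/\eta+\rho$. Since $G'$ is increasing,

$$\pi(x)\le-G'\bigl(\kappa(1/\eta+\rho)\bigr)+\frac{h\kappa}\eta=-h\kappa\bigl(\rho+o(1)\bigr)\le-\kappa\rho.$$

Together with $\Pi\ge0$ this proves (15). □

**Theorem 6.1 (Linear Programming)** *Fix $\sigma\in(0,1/5]$. There are positive constants $C_1$ and $C_2$, depending only on $\sigma$, such that the following holds for all sufficiently large $N$. Let $p$ be the number of inequalities of the two-variable problem LP($N$), and start on the central path at $\mu=1/\sigma$.*

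1. *Algorithm 1 takes full steps in its first two iterations, and $E(x^k)\le\epsilon$ for $0<\epsilon\le1/2$ and $k\ge C_1\log(1/\epsilon)$.*
2. *Every sequence of barrier steps (2) needs at least $C_2\sqrt p$ steps to reach the objective value of the second primal-dual iterate. It also needs at least $C_2\sqrt p$ steps to reach $E\le1/3$.*

**Proof:** Statement 1 is contained in Lemma 5.2 and Proposition 5.1.

The starting point has $\eta_+<\eta<1$, and the second primal-dual iterate has $\eta<\eta_-$. Since $f^*<0$, a point with $E\le1/3$ has $\eta\le1/3<\eta_-$. To attain either goal, the barrier path must therefore cross the strip $\eta\in I$. On the path of Lemma 6.1, (15) and (10) give

$$\sum_j\frac1{D_j}\ge\kappa^2\rho N\ge\frac5{\kappa\delta^2}\qquad\text{whenever }\eta\in I.$$

By Lemma 3.1 at least $K/\sqrt5$ steps are needed. Since $p\le(m+5)N$, this is at least $C_2\sqrt p$. □

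The order $\sqrt p$ cannot be improved. In LP($N$) the initial objective error is at least a fixed fraction of the initial duality gap. The bound of Ref. 8 quoted in Section 1 shows that, on any linear program with this property, $O(\sqrt p)$ barrier steps reach any fixed relative error.

That upper bound does not extend to general convex constraints, and for them the gap can be much larger.

**Theorem 6.2 (Nonlinear Programming)** *Fix $\sigma\in(0,1/5]$. The convex problems NLP($M$), $M>4/\sigma^2$, have two variables and a number of constraints depending only on $\sigma$. They satisfy the standard Newton assumptions at the solution. Start on the central path at $\mu=1/\sigma$.*

1. *The iterates of Algorithm 1 do not depend on $M$, and $E(x^k)\le\epsilon$ for $0<\epsilon\le1/2$ and $k\ge C_1\log(1/\epsilon)$.*
2. *Every sequence of barrier steps (2) needs at least $C_3\sqrt M$ steps to reach $E\le1/3$.*

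*Here $C_1$ and $C_3$ are positive and depend only on $\sigma$.*

**Proof:** The assumptions were verified in Section 4. By Proposition 5.1 the primal-dual iterates remain in $\Omega$, near which the function in (11) is constant. This proves statement 1.

As in Theorem 6.1, the barrier path must cross the strip $\eta\in I$. There (15) forces $\theta>0$, so $0<D<1/M$. By Lemma 3.1 the path has at least $\frac12|I|\sqrt{\kappa M}$ segments. □

For rational $\sigma$ and integer $M$, the data of NLP($M$) have length $O(\log M)$. The lower bound is thus exponential in the length of the data. The objective and the feasible set do not change with $M$.

In linear programming one may also apply the barrier method to the dual problem. This does not remove the gap.

**Corollary 6.1** *For each $\sigma\in(0,1/5]$ there are $\epsilon_0>0$ and linear programs with an arbitrarily large number $p$ of inequalities having the following property. From a central triple, Algorithm 1 reaches relative error $\epsilon$ in $O(\log(1/\epsilon))$ iterations, uniformly in $p$. Barrier steps from the corresponding central point need $\Omega(\sqrt p)$ iterations to reach relative error $\epsilon_0$, whether they are applied to the problem or to its dual.*

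**Proof:** Write the constraints of LP($N$) as $Ax\ge q$, and consider

$$\textit{minimize}\ \ c^Tx-q^Tz'\qquad\textit{subject to}\ \ Ax\ge q,\quad A^Tz'=c,\quad z'\ge0.$$

Eliminating the equations puts this problem in the form (1). Its optimal value is zero, and its dual is the same problem with the two blocks exchanged.

Start at the central triple for $\mu=1/\sigma$. The primal-dual Newton system splits into two copies of the system for LP($N$). So Algorithm 1 takes the same steplengths as before.

The barrier function is a sum over the two blocks, so a barrier step induces a barrier step for LP($N$) in $x$. The objective error is at least $c^Tx-f^*$, which exceeds $N/3$ until the strip has been crossed. The initial error is at most $(m+5)N/\sigma$. We may therefore take $\epsilon_0=\sigma/(3(m+5))$. □

## 7 A Separation in the Opposite Direction

With a common steplength and the centrality condition, the primal-dual method is not uniformly the better one. Here we allow it any centering parameters.

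**Theorem 7.1** *There are two-variable linear programs with an arbitrarily large number $p$ of inequalities, each with a central starting triple, such that:*

1. *For every $\epsilon>0$, one damped barrier Newton step reaches $E\le\epsilon$.*
2. *The primal-dual Newton method needs $\Omega(\sqrt p)$ iterations to reach $E\le1/200$, for any targets $\mu_k\in[0,\bar\mu_k]$ and any common steplengths $\alpha_k\in(0,1]$ that maintain $(s,z)>0$ and (4) along each step.*

**Proof:** Let $a=1/100$. Minimize $Nx_2$ subject to $N$ copies of each of

$$x_2\ge0,\qquad a+x_1+x_2\ge0,\qquad2+a+x_1-x_2\ge0,$$

together with $2N$ copies of $1+a-x_1\ge0$ and the walls $D_j\ge0$. The walls are given by (8) with

$$D=a(1-x_2^2)-x_1,\qquad\kappa=a,\qquad I=[a,2a],\qquad K=\lfloor a^2\sqrt{N/10}\rfloor.$$

The optimal value is zero, and $p\le6N$ for large $N$. Start at $\mu=1$. In this proof $o(1)$ refers to $N\to\infty$.

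Without the walls the central point is $(0,1)$. The Hessian of $b/N$ there is diagonal, with second entry $H=1+2/(1+a)^2<3$. The wall slacks are at least $0.96a$ on the segment from $(0,1)$ to $(0,0)$, and $K/N\to0$. Hence $x^0=(0,1)+o(1)$, and the barrier Newton direction for $\mu=1/5$ is $(0,-4/H)+o(1)$. This direction reaches $x_2=0$ at a steplength less than one, with all other constraints strictly satisfied. This proves statement 1.

For statement 2, (6) shows that $\bar\mu\le1$ and $w_j\le9/8$ along the entire primal-dual path. Consider a point of that path with $x_2\in I$. The walls give $x_1\le a$, so $a+x_1+x_2\le4a$. By (4), the multipliers of the copies of this constraint have sum at least $12.5N\bar\mu$. Since $1+a-x_1\ge1$, the multipliers of its copies have sum at most $p\bar\mu\le6N\bar\mu$.

The first component of dual feasibility now shows that the wall multipliers have sum at least $6N\bar\mu$. Weak duality gives $6N\bar\mu\ge p\bar\mu\ge Nx_2\ge aN$. Since the wall products are at most $9/8$,

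$$\sum_j\frac1{D_j}\ge\frac{aN}2\ge\frac5{\kappa\delta^2}.$$

A path that reaches $E\le1/200$ must cross the strip $x_2\in I$. By Lemma 3.1 it has at least $K/\sqrt5$ segments. □

## 8 Concluding Remarks

Ref. 3 showed that writing $z_j=\mu/s_j$ as $s_jz_j=\mu$ changes the Newton step. We have shown that this change can save a factor of order $\sqrt p$ in linear programming, and an exponential factor in convex programming. No choice of barrier parameters and damping factors recovers the loss. In our examples convexity confines the barrier method to one side of the central path. The primal-dual method carries its own multipliers and is not subject to this confinement. Theorem 7.1 shows that the centrality safeguard with a common steplength can cost a factor of order $\sqrt p$ in turn.

These are worst-case results. The examples use repeated constraints, they depend on $\sigma$, and their constants are far from practical. Theorem 6.2 concerns the barrier function itself and does not cover slack-variable formulations whose iterates may violate $g(x)>0$. The barrier lower bounds do not cover $\alpha>1$, which an exact line search may select. In two variables some restriction of this kind is unavoidable, since off the central path the two directions in (2) generally span the plane. We have not determined whether the gap of Theorem 6.1 persists in higher dimension for unrestricted steplengths, or whether it occurs for every fixed $\sigma\in(0,1)$.
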